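\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\Std}{Std}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}

\title{Optimal Range-Preserving Post-processing of Synthetic Data\\ for Pearson Correlation Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The closest dataset with prescribed means, standard deviations and Pearson correlations is given by a Procrustes formula, which can produce impossible values such as negative power readings. We solve the problem in which every record must also lie in a given closed convex set. Under a Chebyshev-type condition, the closest admissible dataset exists and is unique. It is obtained by applying one affine map and one projection to every record, and for polyhedral constraints it is computable in polynomial time. Without constraints, the condition is exactly the usual full-rank assumption. For bounds on individual features the threshold is sharp: arbitrarily close above it, uniqueness fails and the problem is NP-hard with only two features. The formula nevertheless holds whenever a local minimizer keeps a few suitably spread records off the boundary. Finally, for compact and possibly nonconvex ranges, every strictly feasible target and large sample sizes, we construct an exactly admissible dataset whose total excess cost does not grow with the number of records.
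\end{abstract}

\section{Introduction}

A synthetic table is expected to reproduce the dependence between the features of the original data. It is also expected to consist of possible records: powers are non-negative, percentages do not exceed one hundred, and a part weighs less than the whole. When a generator misses the first requirement, one would like to repair its output without losing the second.

For the first requirement alone, the optimal repair is known. Ounissi, J\"averg\r{a}rd, Zeghina and Muntean \cite[Theorem~1]{OJZM} showed, under full-rank assumptions, that the closest dataset with given means, standard deviations and Pearson correlation matrix is unique and comes from an Orthogonal Procrustes problem. A related construction is ADICOV \cite{ADICOV}, and Lin and Lermusiaux \cite{LL} solved the corresponding second-moment problem, including its rank-deficient cases. The solution in \cite{OJZM} is an affine image of the synthetic data and does not respect ranges. It is reported there to create negative values of electric power, and the treatment of this effect is left open.

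We therefore ask: what is the closest dataset that has the prescribed statistics and whose records all lie in a given set $K$? Clipping the unconstrained solution does not answer this, because it changes the statistics. The admissible datasets form the intersection of a Stiefel manifold with one constraint for each record, and it is not even clear when this intersection is nonempty.

Our main result, Theorem~\ref{main}, extends \cite[Theorem~1]{OJZM} from $K=\R^m$ to closed convex sets $K$. It gives existence, uniqueness and a formula for the solution under a condition that reduces to the assumption of \cite{OJZM} when $K=\R^m$. It also gives an alternative that needs no condition on the target. For data in general position with $m$ features, either the formula holds, or every local minimizer puts all but at most $m+1$ records on the boundary of $K$. We then bound the size of the correction. Theorem~\ref{sharp} shows that for boxes our condition marks a sharp threshold, both for uniqueness and for polynomial-time solvability unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{general} gives a nearly optimal correction beyond the threshold, with the statistics and the range still respected exactly.

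The closest work on constrained problems is that of Song and Xia \cite{SX}. They proved that the convex relaxation used below is exact for linear programs on a Stiefel manifold with few linear constraints, and gave conditions under which local optimality implies global optimality. With $p$ records, their exactness theorem allows at most $p-1-m$ constraints, whereas a box imposes $pm$. With arbitrary linear constraints the problem is NP-hard \cite{SX,LLT}. Fulov\'a and Trnovsk\'a \cite{FT} treat constrained Procrustes problems numerically, as rank-constrained semidefinite programs. Jaffe, Ignatiadis and Sen \cite{JIS} handle moment and support constraints in denoising by a relaxation to couplings, which they show to be tight at the population level. For a finite table a coupling may split a record, so this does not produce a table with exact statistics. Our exactness results rest on a different observation: a few records in the interior of $K$ force the Lagrange multiplier of the covariance constraint to be positive definite, however many constraints are active elsewhere.

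\section{Background}

Let $O\in\R^{n\times m}$ be the original data and $S\in\R^{p\times m}$ the synthetic data, with $p>m$. The rows of a matrix $Y$ are written as vectors $y_i\in\R^m$, and $Y_J$ is the submatrix with rows in $J$. A bar denotes subtraction of the column means, and $\Cov(Y)=\frac1p\bar Y^T\bar Y$ for $Y\in\R^{p\times m}$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\op}$ for the spectral norm, and $|\cdot|$ for the Euclidean norm. For $H\succ0$ we put $|x|_H=(x^THx)^{1/2}$.

As in \cite{OJZM}, $\bar O$ has full column rank, and we prescribe means $\mu\in\R^m$ and standard deviations $\sigma_1,\dots,\sigma_m>0$. Requiring these standard deviations and $\Corr(Y)=\Corr(O)$ amounts to requiring $\Cov(Y)=\Sigma$, where
\[
\Sigma=\operatorname{diag}(\sigma)\Corr(O)\operatorname{diag}(\sigma)\succ0 .
\]
Given a closed set $K\subset\R^m$, let $K^p$ be the set of matrices with all $p$ rows in $K$. The problem is
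\begin{equation}\label{P}
\min_{Y\in\cF}\|Y-S\|,\qquad \cF=\{Y\in K^p:\ \Mean(Y)=\mu,\ \Cov(Y)=\Sigma\}. \tag{P}
\end{equation}
If $\Mean(Y)=\mu$, then
\begin{equation}\label{expand}
\|Y-S\|^2=p\tr\Cov(Y)-2\langle\bar S,Y\rangle+\|\bar S\|^2+p|\mu-\Mean(S)|^2 .
\end{equation}
Hence \eqref{P} is equivalent to maximizing $\langle\bar S,Y\rangle$, or $\langle S,Y\rangle$, over $\cF$.

Except in Section~\ref{beyond}, $K$ is convex and $\mu\in\inte K$. The second assumption costs nothing, since the rows of any $Y\in\cF$ affinely span $\R^m$ and have mean $\mu$. We denote by $\Pi_K^H$ the projection onto $K$ in the norm $|\cdot|_H$, and call a row \emph{free} if it lies in $\inte K$. The relaxed set
\[
\cR=\{Y\in K^p:\ \Mean(Y)=\mu,\ \Cov(Y)\preceq\Sigma\}
\]
is convex and compact, and it contains $\mathbf1\mu^T$.

Two numbers enter our conditions. The first is the largest number $k$ of rows of $S$, counted with multiplicity, in one affine hyperplane. Thus $k<p$ if and only if $\bar S$ has full rank, and $k=m$ for rows in general position. The second is the Chebyshev bound
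\[
\beta=\sup\{\mathbb P(X\notin\inte K):\ \mathbb EX=\mu,\ \Cov(X)\preceq\Sigma\},
\]
where $X$ ranges over random vectors in $\R^m$. It does not depend on $S$. The inequalities of Chebyshev and Cantelli give
\begin{equation}\label{cheb}
\beta\le\sum_{j=1}^m\frac{\sigma_j^2}{h_j^2}\quad\text{if $K$ is a box},\qquad
\beta\le\sum_{j=1}^m\frac{\sigma_j^2}{\sigma_j^2+\mu_j^2}\quad\text{if }K=[0,\infty)^m,
\end{equation}
where $h_j\in(0,\infty]$ is the distance from $\mu_j$ to the nearer bound on feature $j$. For polyhedra, sharp bounds of this kind are given by a semidefinite program \cite{VBC}.

We need the unconstrained solution in the following known form \cite{OP,LL,OJZM}, and include its short proof.

\begin{prop}[Unconstrained matching]\label{procr}
Let $B\in\R^{q\times m}$ be centered and of rank $m$, let $C=B^TB$, and let $G\succeq0$. Among centered $X\in\R^{q\times m}$ with $X^TX=G$, the unique maximizer of $\langle B,X\rangle$ is
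\[
\Phi_B(G)=BC^{-1/2}(C^{1/2}GC^{1/2})^{1/2}C^{-1/2}.
\]
It is continuous in $G$, and the maximum $\tr(C^{1/2}GC^{1/2})^{1/2}$ is nondecreasing in $G$ for the order $\preceq$.
\end{prop}

\begin{proof}
The matrix $Q=BC^{-1/2}$ has orthonormal columns. Let $R=(C^{1/2}GC^{1/2})^{1/2}$, with orthonormal eigenvectors $e_j$ and eigenvalues $r_j$. Since $|XC^{1/2}e_j|=r_j$, we have $\langle B,X\rangle=\sum_j\langle Qe_j,XC^{1/2}e_j\rangle\le\tr R$, with equality if and only if $X=QRC^{-1/2}$. This matrix is centered and has Gram matrix $G$. The last assertions follow from the continuity and monotonicity of the square root.
\end{proof}

\section{Methodology}

We begin with two lemmas on free rows. The first shows that they make the relaxation exact, and the second that they turn local optimality into global optimality. In the proofs of this section we translate $K$ and $S$ so that $\mu=0$ and $S=\bar S$, which \eqref{expand} allows.

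\begin{lemma}\label{exact}
Let $Y$ maximize $\langle\bar S,\cdot\rangle$ over $\cR$ and have more than $k$ free rows. Then $Y\in\cF$, and there are $H\succ0$ and $b\in\R^m$ such that $y_i=\Pi_K^H(\mu+H^{-1}(\bar s_i+b))$ for all $i$, and
\begin{equation}\label{growth}
2\langle\bar S,Y-Z\rangle\ge\|(Z-Y)H^{1/2}\|^2\qquad\text{for all }Z\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
The set $\cR$ is defined in $K^p$ by $Z^T\mathbf1=0$ and $Z^TZ\preceq p\Sigma$. The matrix $Z=0$ is interior to $K^p$, satisfies the equality, and satisfies the inequality strictly. By Slater's theorem \cite[Section~5.9]{BV}, there are $H\succeq0$ and $b$ such that $\tr\bigl(H(p\Sigma-Y^TY)\bigr)=0$ and $Y$ maximizes over $K^p$ the function
\[
L(Z)=\langle S,Z\rangle+b^TZ^T\mathbf1+\tfrac12\tr\bigl(H(p\Sigma-Z^TZ)\bigr).
\]
This function separates over the rows, so $y_i$ maximizes $\ell_i(y)=\langle s_i+b,y\rangle-\frac12y^THy$ over $K$. In particular,
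\begin{equation}\label{free}
s_i+b=Hy_i\qquad\text{for every free row }y_i .
\end{equation}
If $Hv=0$ for some $v\ne0$, then more than $k$ rows of $S$ lie in the hyperplane $\langle v,x+b\rangle=0$, which is impossible. Thus $H\succ0$. Since $p\Sigma-Y^TY\succeq0$, the trace identity now gives $Y^TY=p\Sigma$, that is, $Y\in\cF$.

Up to a constant, $\ell_i(y)=-\frac12|y-H^{-1}(s_i+b)|_H^2$, which gives the formula for $y_i$. By convexity of $K$, we have $\ell_i(z)\le\ell_i(y_i)-\frac12|z-y_i|_H^2$ for $z\in K$. Summing over the rows, and using $L(Y)=\langle S,Y\rangle$ and $L(Z)\ge\langle S,Z\rangle$ on $\cR$, we obtain \eqref{growth}.
\end{proof}

The next lemma needs no constraint qualification. Its first step is the standard argument for a linear function on a Stiefel manifold (compare \cite{SX}). Its second step uses the free rows to restore the covariance that is lost along a segment in $\cR$.

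\begin{lemma}\label{local}
Let $Y$ be a local minimizer of \eqref{P} with more than $\max\{k,m+1\}$ free rows. Then $Y$ maximizes $\langle\bar S,\cdot\rangle$ over $\cR$.
\end{lemma}

\begin{proof}
Let $J$ be the set of free rows and $q=|J|$. Let $B$ and $X$ be obtained by centering $S_J$ and $Y_J$, and put $G=X^TX$. Since $q>k$, the matrix $B$ has rank $m$.

We first show that $X=\Phi_B(G)$. Regard $M=XB^T$ as an operator on $\mathcal C_q=\mathbf1^\perp\subset\R^q$. If $U$ is an orthogonal map of $\mathcal C_q$ close to the identity, then replacing $X$ by $UX$ keeps $Y$ in $\cF$. Hence $U=I$ is a local maximizer of $\langle B,UX\rangle=\tr(UM)$. Differentiating along $U=e^{tA}$, with $A$ skew-symmetric, shows that $M$ is symmetric. As $\operatorname{rank}M\le m<q-1$, there is a unit vector $w\in\mathcal C_q$ with $Mw=0$. If $a$ is an eigenvector with eigenvalue $\lambda\ne0$, the rotation by an angle $t$ in the plane of $a$ and $w$ changes $\tr(UM)$ by $(\cos t-1)\lambda$. Therefore $\lambda>0$. So $M\succeq0$, and $\tr(UM)\le\tr M$ for every orthogonal $U$. Every centered matrix with Gram matrix $G$ has the form $UX$, and Proposition~\ref{procr} gives $X=\Phi_B(G)$.

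Suppose now that $Z\in\cR$ and $\langle S,Z\rangle>\langle S,Y\rangle$. For $0<t<1$, put
\[
Y^t=(1-t)Y+tZ\in\cR,\qquad \Delta_t=p\Sigma-(Y^t)^TY^t\succeq0 .
\]
Write $Y^t_J=\mathbf1c_t^T+X_t$ with $X_t$ centered. Let $W^t$ be obtained from $Y^t$ by replacing $X_t$ with $\Phi_B(X_t^TX_t+\Delta_t)$. Then $W^t$ has mean zero and Gram matrix $p\Sigma$. As $t\to0$, we have $\Delta_t\to0$, so $W^t\to Y$ by the first step and the continuity of $\Phi_B$. For small $t$ the rows of $W^t$ in $J$ thus lie in $K$, and the others do so by convexity. Hence $W^t\in\cF$. The monotonicity in Proposition~\ref{procr} gives
\[
\langle S,W^t\rangle\ge\langle S,Y^t\rangle>\langle S,Y\rangle ,
\]
which contradicts the local optimality of $Y$.
\end{proof}

We can now describe the closest admissible dataset. Its parameters are determined by
\[
\Psi(H,b)=\frac12\tr(H\Sigma)+\frac1p\sum_{i=1}^p\ \max_{x\in K-\mu}\Bigl\{\langle\bar s_i+b,x\rangle-\frac12x^THx\Bigr\},\qquad H\succ0,\ b\in\R^m .
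\]
This function is convex, being a sum of maxima of affine functions. It has $m(m+3)/2$ variables, whatever the number of records.

\begin{theorem}\label{main}
Let $K\subset\R^m$ be closed and convex, with $\mu\in\inte K$. Assume one of the following:
\begin{enumerate}
\item[(a)] $k/p+\beta<1$;
\item[(b)] some local minimizer of \eqref{P} has more than $\max\{k,m+1\}$ free rows;
\item[(c)] some maximizer of $\langle\bar S,\cdot\rangle$ over $\cR$ has more than $k$ free rows.
\end{enumerate}
Then there is a unique closest matrix $\hat S$ to $S$ with all rows in $K$, $\Mean(\hat S)=\mu$, $\Std(\hat S)=\sigma$ and $\Corr(\hat S)=\Corr(O)$. Its rows are
\begin{equation}\label{formula}
\hat s_i=\Pi_K^H\bigl(\mu+H^{-1}(\bar s_i+b)\bigr),\qquad i=1,\dots,p,
\end{equation}
where $(H,b)$ is the unique minimizer of $\Psi$. Moreover, $\hat S$ is the unique maximizer of $\langle\bar S,\cdot\rangle$ over $\cR$, and
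\begin{equation}\label{pyth}
\|Y-S\|^2\ge\|\hat S-S\|^2+\|(Y-\hat S)H^{1/2}\|^2\qquad\text{for all }Y\in\cF .
\end{equation}
Any local minimizer as in (b) equals $\hat S$. If $\max\{k,m+1\}/p+\beta<1$, then \eqref{P} has no other local minimizer.
\end{theorem}

\begin{proof}
A uniformly random row of a matrix in $\cR$ has mean $\mu$ and covariance at most $\Sigma$. Every matrix in $\cR$ therefore has at least $(1-\beta)p$ free rows. Since $\cR$ is compact and nonempty, (a) implies (c). By Lemma~\ref{local}, (b) also implies (c).

Let $\hat S$ be a maximizer as in (c), and take $(H,b)$ from Lemma~\ref{exact}. That lemma gives $\hat S\in\cF$ and \eqref{formula}. By \eqref{growth} the maximizer over $\cR$ is unique, and \eqref{expand} turns \eqref{growth} into \eqref{pyth}. So $\hat S$ is the unique solution of \eqref{P}. The statements on local minimizers follow from Lemma~\ref{local} and the count of free rows above.

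It remains to identify $(H,b)$. For any $(H',b')$, taking $x=\hat s_i$ in the definition of $\Psi$ gives $p\Psi(H',b')\ge\langle S,\hat S\rangle$. Equality holds if and only if each $\hat s_i$ attains the corresponding maximum, and this is the case for $(H,b)$. If it is also the case for $(H',b')$, then \eqref{free} holds for both pairs, so $(H'-H)\hat s_i=b'-b$ for every free row. The free rows $\hat s_i=H^{-1}(s_i+b)$ affinely span $\R^m$, because there are more than $k$ of them. Hence $(H',b')=(H,b)$.
\end{proof}

\begin{rmk}
For $K=\R^m$ we have $\beta=0$, and (a) says that $\bar S$ has full rank. Then $b=0$, $H\Sigma H=\Cov(S)$ and $\hat S=\mathbf1\mu^T+\Phi_{\bar S}(p\Sigma)$, which is the matrix of \cite[Theorem~1]{OJZM}. The number $m+1$ in (b) cannot be lowered if the local minimizer is to equal $\hat S$. Indeed, for $K=\R^m$ and $p=m+1$ the set $\cF$ is homeomorphic to the orthogonal group, and each of its two components contains a local minimizer.
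\end{rmk}

\begin{rmk}
Features on different scales can be weighted. For $W\succ0$, minimizing $\|(Y-S)W^{1/2}\|$ over $\cF$ is the same as maximizing $\langle\bar SW,Y\rangle$. Theorem~\ref{main} applies with $SW$ in place of $S$, and condition (a) is unchanged.
\end{rmk}

Condition (a) allows an arbitrarily large correlation error but requires a sufficiently wide range. The next result covers narrow ranges when the error is small. It also gives a constrained counterpart of the estimate in \cite[Proposition~2]{OJZM}.

\begin{prop}\label{bound}
Let $S\in K^p$, $\mu=\Mean(S)$, $\sigma=\Std(S)$ and $C=\Cov(S)\succ0$. Let $J$ be a set of rows of $S$ with mean $c$, and let $\gamma,\rho>0$ satisfy
\[
G:=\sum_{i\in J}(s_i-c)(s_i-c)^T\succeq\gamma pC,\qquad
\{x:|x-s_i|_{C^{-1}}\le\rho|s_i-c|_{C^{-1}}\}\subset K\quad(i\in J).
\]
Assume that $(1-\varepsilon)\Corr(S)\preceq\Corr(O)\preceq(1+\varepsilon)\Corr(S)$ with $0\le\varepsilon\le\frac12\min\{1,\gamma\rho\}$. Then $\cF\neq\emptyset$ and
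\[
\min_{Y\in\cF}\|Y-S\|\le2\varepsilon\gamma^{-1/2}\|\bar S\| .
\]
If the square of the right-hand side is less than the sum of the $p-k$ smallest numbers $\operatorname{dist}(s_i,\partial K)^2$, then condition (c) of Theorem~\ref{main} holds.
\end{prop}

\begin{proof}
We first apply $C^{-1/2}$ to all rows and to $K$, so that $C=I$. Note that $\gamma\le1$. Put $a=\sqrt{1-\varepsilon}$, $\Delta=p\Sigma-a^2pI$ and $E=(a^2G+\Delta)^{1/2}-aG^{1/2}$. Then $0\preceq\Delta\preceq2\varepsilon pI$. For $A,A'\succeq\lambda I$ with $\lambda>0$, one has $\|A^{1/2}-A'^{1/2}\|_{\op}\le\|A-A'\|_{\op}/(2\sqrt\lambda)$ by \cite[Theorem~6.2]{Higham}. Hence $\|E\|_{\op}\le\varepsilon a^{-1}\sqrt{p/\gamma}$. Define
\[
y_i=as_i+EG^{-1/2}(s_i-c)\quad(i\in J),\qquad y_i=as_i\quad(i\notin J).
\]
The block $Y_J$ has mean $ac$ and centered Gram matrix $a^2G+\Delta$. So $Y$ has mean zero and $Y^TY=a^2pI+\Delta=p\Sigma$. Since $\|EG^{-1/2}\|_{\op}\le\varepsilon/(a\gamma)\le a\rho$, every $y_i$ lies in $aK\subset K$. Thus $Y\in\cF$. As $a\ge2^{-1/2}$,
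\[
\|Y-S\|_{\op}\le(1-a)\sqrt p+\|E\|_{\op}\le\Bigl(\frac1{1+a}+\frac1a\Bigr)\varepsilon\sqrt{p/\gamma}\le2\varepsilon\sqrt{p/\gamma}.
\]
In the original coordinates, $\|Y-S\|$ is at most this number times $\|C^{1/2}\|=\|\bar S\|/\sqrt p$, which is the stated bound. Finally, by \eqref{expand}, a maximizer $Z$ over $\cR$ satisfies $\|Z-S\|\le\|Y-S\|$. Under the last assumption it cannot have $p-k$ rows on $\partial K$.
\end{proof}

In particular, if $S\in K^p$ itself has more than $k$ free rows and keeps its means and standard deviations, then Theorem~\ref{main} applies to all sufficiently small correlation errors, whatever the value of $\beta$. Algorithm~\ref{alg} tests condition (c) directly, so it succeeds whenever any of the three conditions holds.

\begin{algorithm}
\DontPrintSemicolon
\caption{Range-preserving Pearson correlation post-processing}\label{alg}
\KwIn{$O$, $S$, a closed convex set $K$, and targets $\mu\in\inte K$ and $\sigma$.}
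$\Sigma\gets\operatorname{diag}(\sigma)\Corr(O)\operatorname{diag}(\sigma)$\;
$Y\gets$ a maximizer of $\langle\bar S,\cdot\rangle$ over $\cR$\tcp*[r]{convex problem}
\eIf{$Y$ has more than $k$ free rows}{\KwRet $\hat S=Y$}{report that every local minimizer of \eqref{P} has at most $\max\{k,m+1\}$ free rows}
\end{algorithm}

\section{Evaluation of the Assumptions}

We now examine whether condition (a) can be weakened, and what can be achieved when Theorem~\ref{main} does not apply.

\subsection{Sharpness of the Threshold}

For a box $K$, put
\[
\tau=\frac kp+\sum_{j=1}^m\frac{\sigma_j^2}{h_j^2}.
\]
By \eqref{cheb}, Theorem~\ref{main} applies when $\tau<1$, and Proposition~\ref{poly} below then solves \eqref{P} in polynomial time. The constant $1$ is optimal in both respects.

\begin{theorem}\label{sharp}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For every $m\ge1$ and every rational $\kappa\in(0,1)$, there is an instance of \eqref{P} with $K=[-1,1]^m$, $k/p=\kappa$ and $\tau<1+\varepsilon$ that has more than one solution.
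\item[(ii)] For $K=[-1,1]^2$, it is NP-hard to find a matrix within distance $1/4$ of a solution of \eqref{P}, even for rational $S,\mu,\Sigma$ with $\cF\ne\emptyset$ and $\tau<1+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use one observation. Let $Q$ be a quadratic form and $g_i(y)=\langle s_i,y\rangle-Q(y)$. On $\cF$, the sum $\sum_ig_i(y_i)$ differs from $\langle S,Y\rangle$ by a constant. Hence, if there is $Y\in\cF$ such that each $y_i$ maximizes $g_i$ over $K$, then the solutions of \eqref{P} are exactly the matrices in $\cF$ with this property.

\medskip\noindent\emph{Part (i).}
Choose $p$ so that $q=\kappa p$ is an integer larger than $m$ and $2m$ divides $p-q$. Let $v=\mathbf1/\sqrt m$, $H=I-vv^T$ and $Q(y)=\frac12y^THy$. Choose $y_1,\dots,y_q$ near the origin and affinely spanning $\R^m$, such that any $m$ of the points $s_i=Hy_i\in v^\perp$ are affinely independent. Distribute the remaining indices equally among the $2m$ facets of $K$. For such an index $i$, let $\nu_i$ be the outer unit normal of its facet. Take $y_i$ on that facet near its center $\nu_i$, and put $s_i=Hy_i+\lambda_i\nu_i$ with $\lambda_i>0$.

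Since $\langle\nu_i,v\rangle\ne0$, the linear map $(x,\lambda)\mapsto Hx+\lambda\nu_i$ from $\nu_i^\perp\times\R$ to $\R^m$ is bijective. The possible values of $s_i$ therefore fill an open set. We choose them successively, outside all proper affine subspaces spanned by earlier points. Then $v^\perp$ contains exactly $q$ rows of $S$, and the rows in any other hyperplane are affinely independent. Thus $k=q$.

Set $O=Y$, $\mu=\Mean(Y)$ and $\Sigma=\Cov(Y)$. As the $y_i$ approach the origin and the facet centers, $\mu\to0$ and $\sigma_j^2\to(1-\kappa)/m$, so $\tau\to1$. Each $g_i$ is concave, and its gradient at $y_i$ is zero or an outer normal of $K$. So $Y$ solves \eqref{P}.

Let $J=\{1,\dots,q\}$, and let $V\subset\R^q$ be spanned by $\mathbf1$ and the columns of $Y_JH$. The columns of $[\mathbf1,Y_J]$ are independent, so $Y_Jv\notin V$. Let $U$ act as $I$ on $V$ and as $-I$ on $V^\perp$. Then $UY_J\ne Y_J$ has the same mean and Gram matrix as $Y_J$, and its rows lie in $K$ once $\|Y_J\|<1$. They differ from those of $Y_J$ by multiples of $v$, which do not change $g_i$ for $i\in J$. This gives a second solution.

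\medskip\noindent\emph{Part (ii).}
We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $c_1,\dots,c_r$, decide whether $\sum_j\zeta_jc_j=0$ for some signs $\zeta_j$. We first encode it by equal power sums, a device of Prouhet--Tarry--Escott type that is also used for moment subset-sum problems in \cite{GGG}. Let $D=10\max_jc_j$ and
\[
\alpha_j=D^{r-j},\qquad\alpha_j'=c_jD^{r+j},\qquad\alpha_j''=D^{2r+j}.
\]
When these $3r$ numbers are sorted, each is at least ten times the previous one. They therefore satisfy no nontrivial linear relation with integer coefficients in $[-4,4]$. For the $4r$ indices $i=(j,e,f)$, with $e,f\in\{\pm1\}$, put $a_i=\alpha_j''+e\alpha_j+f\alpha_j'>0$.

For signs $\xi_i$, the equation $\sum_i\xi_ia_i=0$ holds if and only if, for each $j$, the function $(e,f)\mapsto\xi_{(j,e,f)}$ is orthogonal to $1$, $e$ and $f$. This means that $\xi_{(j,e,f)}=\zeta_jef$ for some signs $\zeta_j$. In that case $\sum_i\xi_i=0$ and $\sum_i\xi_ia_i^2=8D^{2r}\sum_j\zeta_jc_j$. Thus a partition exists if and only if some signs satisfy
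\begin{equation}\label{pte}
\sum_i\xi_i=\sum_i\xi_ia_i=\sum_i\xi_ia_i^2=0 .
\end{equation}

Next we construct the rows. For $y=(y^1,y^2)$, put $w=y^1+y^2$ and $z=y^1-y^2$, so that $K=\{|w|+|z|\le2\}$. Take $Q=w^2-z^2/2$. To parameters $(\omega,v)\in\R^2$ with $0<|\omega|<2$, associate the row
\[
s=(u+v,\,u-v),\qquad u=\omega+(2+|v|)\operatorname{sgn}\omega .
\]
Its function is $g=uw+vz-w^2+z^2/2$. For fixed $w$, this is maximal exactly when $|z|=2-|w|$ and $vz\ge0$, with value
\[
uw-(2+|v|)|w|-w^2/2+2+2|v| .
\]
This value is strictly concave in $w$ and has derivative zero at $\omega$. So the maximizers of $g$ over $K$ are given by
\begin{equation}\label{maxs}
w=\omega,\qquad|z|=2-|\omega|,\qquad vz\ge0 .
\end{equation}

Fix a small rational $\delta\in(0,1/4)$, and put $L=\lceil r/\delta\rceil$ and $\eta=\delta/(L^2+\sum_ia_i)$. Let $S$ consist of the $4r$ rows with parameters $(1+\eta a_i,0)$ and the $4L$ rows with parameters $(\pm(1+\eta l^2),\pm l)$, for $1\le l\le L$ and all four choices of signs. Define $\mu$ and $\Sigma$ by prescribing the following sums over all $p=4r+4L$ rows:
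\[
\sum w_i=\sum\omega_i,\quad\sum w_i^2=\sum\omega_i^2,\quad\sum z_i^2=\sum(2-|\omega_i|)^2,\quad\sum z_i=\sum w_iz_i=0 .
\]
These data are rational and computable in polynomial time. With absolute implied constants, $\mu=\mathcal O(\delta)$ and $\Sigma=\frac12I+\mathcal O(\delta)$. The last $4L$ rows of $S$ are distinct points on four parabolas, so $k\le4r+8$ and $k/p\le3\delta$. Hence $\tau<1+\varepsilon$ for $\delta$ small enough in terms of $\varepsilon$. For small $\delta$, the four points $\mu+\Sigma^{1/2}(\pm1,\pm1)^T$ lie in $K$, and repeating each of them $p/4$ times shows that $\cF\neq\emptyset$.

A matrix whose rows satisfy \eqref{maxs} is determined by the signs in $z_i=\xi_i(1-\eta a_i)$ on the first $4r$ rows. It meets the first three prescribed sums, and its last $4L$ rows contribute zero to the other two. So it lies in $\cF$ if and only if
\[
\sum_i\xi_i(1-\eta a_i)=\sum_i\xi_i(1-\eta^2a_i^2)=0 .
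\]
Since $\sum_i\xi_i$ is an integer and $\eta\sum_ia_i<1$, this is equivalent to \eqref{pte}. If a partition exists, the initial observation shows that in every solution of \eqref{P} the signs of these $z_i$ satisfy \eqref{pte}, with $|z_i|\ge3/4$. A matrix within distance $1/4$ has the same signs. Reading off these signs and testing \eqref{pte} therefore decides \textsc{Partition}.
\end{proof}

\subsection{Correlation Matching beyond the Threshold}\label{beyond}

The hardness concerns only a small part of the cost, as we show next. Here $K$ need not be convex. Let $\phi(y)=(y,yy^T)$, viewed as a vector in $\R^d$ with $d=m(m+3)/2$, and let $t=(\mu,\Sigma+\mu\mu^T)$. A matrix $Y\in K^p$ lies in $\cF$ if and only if $\sum_i\phi(y_i)=pt$. Thus $t\in\conv\phi(K)$ is necessary for $\cF\neq\emptyset$.

We call the target \emph{strictly feasible} if $t\in\inte\conv\phi(K)$. This holds, for example, if $\mu$ and $\sigma$ are those of $O$, and the rows of $O$ lie in $K$ but not all on one quadric. In that case $t$ is the average of points $\phi(o_i)$ that affinely span $\R^d$.

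\begin{theorem}\label{general}
Let $K$ be compact with nonempty interior, and let the target be strictly feasible. There are constants $p_0$ and $C_0$, depending only on $K,\mu,\Sigma$, with the following property. For every $p\ge p_0$ and every $S\in\R^{p\times m}$, one linear program with $\mathcal O(p^{m+1})$ variables and one application of Proposition~\ref{procr} give a matrix $\tilde S\in\cF$ such that
\[
\|\tilde S-S\|^2\le\min_{Y\in\cF}\|Y-S\|^2+C_0\sqrt{\tr\Cov(S)} .
\]
\end{theorem}

For data of bounded variance the excess is $\mathcal O(1)$, whereas a fixed nonzero covariance error makes the minimum grow linearly in $p$. The rounding below is the Shapley--Folkman argument for separable problems \cite{AE,UB}. On its own it would violate the moment equations, so we set aside a bounded number of rows to restore them.

\begin{proof}
Choose $m+1$ affinely independent points in $\inte K$, and write the matrix they form as $\mathbf1c^T+B$, with $B$ centered. By Proposition~\ref{procr}, the rows of $\mathbf1c'^T+\Phi_B(G)$ lie in $K$ for all $(c',G)$ near $(c,B^TB)$. Hence the sums of $\phi$ over $m+1$ points of $K$ cover a ball in $\R^d$. Repeating such a block multiplies the radius of the ball. So there are $N$ and $w\in\R^d$, depending only on $K$, such that every point within distance $d\cdot\operatorname{diam}\phi(K)$ of $w$ is a sum of $\phi$ over $N$ points of $K$.

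Let $J$ consist of $N$ indices with the smallest $|\bar s_i|$. Let $\Omega\subset K$ be a set of $\mathcal O(p^m)$ points such that every point of $K$ is within distance $1/p$ of $\Omega$. Put $t'=(pt-w)/(p-N)$. Choose $\rho>0$ such that $\conv\phi(K)$ contains the ball of radius $2\rho$ about $t$. Since $t'\to t$ and $\phi$ is Lipschitz on $K$, there is $p_0\ge2N$ such that, for $p\ge p_0$,
\begin{equation}\label{coerc}
\max_{y\in\Omega}\langle\theta,\phi(y)-t'\rangle\ge\rho|\theta|\qquad\text{for all }\theta\in\R^d .
\end{equation}
In particular $t'\in\conv\phi(\Omega)$. The following program, in the variables $\pi_{iy}\ge0$ with $i\notin J$ and $y\in\Omega$, is therefore feasible:
\[
\max\ \sum_{i,y}\pi_{iy}\langle\bar s_i,y\rangle\qquad\text{subject to}\qquad\sum_y\pi_{iy}=1\ \ (i\notin J),\qquad\sum_{i,y}\pi_{iy}(\phi(y)-t')=0 .
\]
A basic optimal solution has at most $p-N+d$ nonzero entries, so at most $d$ indices $i$ have more than one. For $i\notin J$, let $\tilde s_i$ be any $y$ with $\pi_{iy}>0$. Then $pt-\sum_{i\notin J}\phi(\tilde s_i)$ is within distance $d\cdot\operatorname{diam}\phi(K)$ of $w$. By the first paragraph, the rows in $J$ can be chosen so that $\tilde S\in\cF$.

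To bound the cost, put $g_i(y)=\langle\bar s_i,y\rangle+\langle\theta,\phi(y)-t'\rangle$ for $1\le i\le p$. The dual program minimizes $\psi(\theta)=\sum_{i\notin J}\max_\Omega g_i$. Fix a minimizer $\theta$. By complementary slackness, $\tilde s_i$ maximizes $g_i$ over $\Omega$ for $i\notin J$. Let $R=\max_K|y|$ and $a=\sqrt{\tr\Cov(S)}$, so that $\sum_i|\bar s_i|\le pa$ and $\sum_{i\in J}|\bar s_i|\le Na$. By \eqref{coerc},
\[
(p-N)\rho|\theta|-Rpa\le\psi(\theta)\le\psi(0)\le Rpa ,
\]
and so $|\theta|\le4Ra/\rho$. Hence $g_i$ is Lipschitz on $K$ with constant $C_1(|\bar s_i|+a)$, where $C_1$ depends only on $K$ and $\rho$. For $Y\in\cF$, the sums of $\phi$ over the rows of $Y$ and of $\tilde S$ agree, and therefore
\begin{align*}
\langle\bar S,Y-\tilde S\rangle&=\sum_{i=1}^p\bigl(g_i(y_i)-g_i(\tilde s_i)\bigr)\\
&\le\frac{C_1}p\sum_{i\notin J}(|\bar s_i|+a)+2RC_1\sum_{i\in J}(|\bar s_i|+a)\le2C_1(1+2RN)a .
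\end{align*}
The claim follows from \eqref{expand}.
\end{proof}

\section{Practical Considerations}

\subsection{Computational Complexity}

One evaluation of $\Psi$ takes $p$ independent projections in $\R^m$ and $\mathcal O(pm^2)$ further operations, so its cost is linear in the number of records. For polyhedra we also have a worst-case guarantee, in which $m$ is part of the input.

\begin{prop}\label{poly}
Let $K$ be given by rational linear inequalities, let $S,\mu,\Sigma$ be rational, and let one of the conditions of Theorem~\ref{main} hold. Then $\hat S$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{prop}

\begin{proof}
Take $\mu=0$. Within the space of centered matrices, $\cR$ contains a ball about the origin of radius $2^{-\mathrm{poly}}$ and lies in the ball of radius $\sqrt{p\tr\Sigma}$. Membership in $\cR$ is decidable in polynomial time. The ellipsoid method \cite[Chapter~4]{GLS} thus finds $Z\in\cR$ with $\langle\bar S,\hat S-Z\rangle\le\eta$, in time polynomial in the input length and $\log(1/\eta)$. By \eqref{growth}, $\|Z-\hat S\|^2\le2\eta/\lambda_{\min}(H)$.

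Let $J$ be the set of free rows of $\hat S$, and let $B$ and $X$ be obtained by centering $S_J$ and $\hat S_J$. By \eqref{free}, $B=XH$, and $X^TX\preceq p\Sigma$. Hence $\lambda_{\min}(H)^2\ge\lambda_{\min}(B^TB)/(p\tr\Sigma)$. As $B^TB$ is a nonsingular rational matrix of polynomial length, this is at least $2^{-\mathrm{poly}}$. It suffices to take $\eta=2^{-\mathrm{poly}}\varepsilon^2$.
\end{proof}

\subsection{Limitations}

Formula \eqref{formula} is explicit once $(H,b)$ is known, but for a general $K$ this pair must be found by convex minimization. The constraints are met by placing records on $\partial K$, so the corrected marginal distributions can have atoms at their bounds. Theorem~\ref{general} requires a bounded range and gives an approximate minimizer, and its linear program has polynomial size only for fixed $m$. Ranges with empty interior, such as those of integer-valued features, are not covered. All our results are theoretical, and we have not measured the effect of the correction on downstream tasks.

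\section{Conclusion}

We have extended optimal Pearson correlation matching to records confined to a convex set. Existence, uniqueness and an explicit form of the correction hold under a Chebyshev-type condition, and also whenever a local minimizer has enough free rows. For boxes the threshold is sharp for uniqueness and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time solvability. Beyond it, for compact ranges and strictly feasible targets, exact matching remains possible at a bounded excess cost.

Two questions remain open. The first is whether, for fixed $m$, the excess in Theorem~\ref{general} can be made arbitrarily small in polynomial time. The second is whether a similar bound holds for unbounded convex ranges.

\end{document}
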